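\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{cond}[theo]{Condition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{A Damped Partial Exact Penalty Function Approach\\ without Constraint Qualifications}
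\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization over a submanifold $\M=\{x:c(x)=0\}$ of $\R^n$ under further equality and inequality constraints. Xiao, Liu and Toh remove the constraint $c(x)=0$ by means of a constraint dissolving mapping $\A$. When further equalities are present, their equivalence theorem needs a penalty parameter that dominates the unknown Lagrange multipliers. We remove this requirement by replacing $\A$ with a damped iterate of $\A$. For subanalytic constraints, with no qualification on the further constraints, the original and the penalized problem have the same KKT points, first-order stationary points and local minimizers in a fixed neighborhood of each feasible point. The penalty parameter only has to exceed a constant times the Lipschitz constant of the objective. Approximate KKT points transfer as well, uniformly in the multipliers. For polynomial constraints of degree at most $d$, at most $n\log_2d+11n+9$ evaluations of $\A$ give a single mapping that is exact for all further constraints and every positive penalty parameter. The order $n\log d$ is optimal already on the sphere. Without damping, no number of iterations suffices.
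\end{abstract}

\section{Introduction}

This paper is about constrained optimization problems of the form
\begin{equation}\label{NLP}\tag{NLP}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad x\in\M:=\{x\in\R^n:c(x)=0\},\quad u(x)=0,\quad v(x)\le0 .
\end{equation}
We keep the standing hypotheses of Xiao, Liu and Toh \cite{XLT}.

\begin{assumpt}\label{A1}\leavevmode
\begin{enumerate}
\item The function $f$ is locally Lipschitz and Clarke regular.
\item The mappings $c:\R^n\to\R^p$ with $p\ge1$, $u:\R^n\to\R^{N_E}$ and $v:\R^n\to\R^{N_I}$ have locally Lipschitz Jacobians.
\item The transposed Jacobian $J_c(x)\in\R^{n\times p}$ has rank $p$ at every $x\in\M$.
\item The feasible region $\K$ of \ref{NLP} is nonempty.
\end{enumerate}
\end{assumpt}

No independence is assumed for the gradients of $u$ and $v$, and in applications it may fail everywhere.

\begin{exam}[Clustering]
The $k$-means problem with Gram matrix $G$ can be written as follows, see \cite{LB}:
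\[
\min_X\ -\operatorname{tr}(X^\top GX)\quad\text{s.t.}\quad X^\top X=I,\quad XX^\top\mathbf 1=\mathbf 1,\quad X\ge0 .
\]
Let $\M$ be the Stiefel manifold. The function $\mathbf 1^\top(XX^\top\mathbf 1-\mathbf 1)$ is nonpositive on $\M$ and zero on $\K$. So the gradients of the equality constraints are dependent at every feasible point, and every nonempty set of multipliers is unbounded.
\end{exam}

The constraint dissolving approach \cite{XLT0} lets Euclidean solvers use the structure of $\M$ without retractions or vector transports. It rests on the following notion.

\begin{defin}
A mapping $\A:\R^n\to\R^n$ with locally Lipschitz Jacobian is a \emph{constraint dissolving mapping} if $\A(x)=x$ and $J_\A(x)J_c(x)=0$ for all $x\in\M$.
\end{defin}

Fix such a mapping $\A$. For nonnegative parameters $\beta\in\R$, $\tau\in\R^{N_E}$ and $\gamma\in\R^{N_I}$, the authors of \cite{XLT} replace \ref{NLP} by
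\begin{equation}\label{CDP}\tag{CDP}
\begin{aligned}
\min_{y\in\R^n}\quad& f(\A(y))+\tfrac\beta2\norm{c(y)}^2\\
\text{s.t.}\quad& u(\A(y))+\tfrac12\norm{c(y)}^2\tau=0,\qquad v(\A(y))+\tfrac12\norm{c(y)}^2\gamma\le0 .
\end{aligned}
\end{equation}
Their main result \cite[Theorems 3.7 and 3.8]{XLT} says that a KKT point of \ref{CDP} near $x\in\M$, with multipliers $(\lambda,\mu)$, is a KKT point of \ref{NLP} provided that
\begin{equation}\label{old}
\beta+\lambda^\top\tau+\mu^\top\gamma\ \ge\ C_x\big(M_f+M_u\norm\lambda_1+M_v\norm\mu_1\big).
\end{equation}
Here $C_x$ is a local constant and $M_f,M_u,M_v$ bound the derivatives of $f,u,v$. The multipliers depend on $\beta$, so \eqref{old} does not say that any fixed $\beta$ works. Moreover, first-order stationarity is transferred only from \ref{CDP} to \ref{NLP}, and only at points of $\K$. These restrictions are lifted in \cite[Section 3.3]{XLT} when $N_E=0$. Splitting an equality into two inequalities does not help: for positive $\gamma$ the two transformed inequalities together force $c(y)=0$, so nothing is dissolved.

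Later work dissolves constraints while leaving a set constraint unchanged, which is a different reformulation. Xiao, Tang, Wang and Toh \cite{XTWT} prove exactness over a convex set under a nondegeneracy condition of constant rank type. Jia, Lerch, Streif and Schaller \cite{JLSS} and Liu, Shen and Jia \cite{LSJ} allow nonconvex sets and assume asymptotic regularity. Their equivalence theorems concern feasible points, and their algorithms update the penalty parameter to approach feasibility. All these results use a qualification of the whole constraint system. Without one, it is classical that a fractional power of a subanalytic residual is an exact penalty for minimizers \cite[Chapter 2]{LPR}, but such a penalty is not even Lipschitz. This leads to the following question.
\begin{quote}\itshape
Can finitely many evaluations of $\A$ give a smooth partial penalty that is exact in the presence of degenerate equality constraints, with a threshold that involves no multipliers?
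\end{quote}

The obvious candidate is the iterate $\A^k$, but it can fail for every $k$ (Proposition \ref{P:fail}). We instead move slightly back from $\A^k(y)$ towards $y$. For positive integers $k,q$ and $\omega>0$, define the \emph{damped mapping}
\begin{equation}\label{D}
\D(y):=\A^k(y)+\omega\norm{c(y)}^q\big(y-\A^k(y)\big)
\end{equation}
and the problem
\begin{equation}\label{DCDP}\tag{DCDP}
\min_{y\in\R^n}\ h(y):=f(\D(y))+\tfrac\beta2\norm{c(y)}^2\quad\text{s.t.}\quad u(\D(y))=0,\quad v(\D(y))\le0 .
\end{equation}
For suitable parameters, $\D$ is a local diffeomorphism at the points near $\M$ that lie off $\M$, and $c(\D(y))\approx\omega\norm{c(y)}^qc(y)$. In the variable $z=\D(y)$, the smooth term $\norm{c(y)}^2$ therefore acts like the fractional penalty $\norm{c(z)}^{2/(q+1)}$.

\paragraph{Contribution}
Our main result is Theorem \ref{T:main}. It replaces \eqref{old} by a threshold proportional to the Lipschitz constant of $f$. It gives equivalence in both directions for KKT points, first-order stationary points and local minimizers, on a neighborhood independent of $f$ and $\beta$. It applies to all subanalytic constraints, with no tameness assumption on $f$. It also applies to all quasinormal constraints, with a single evaluation of $\A$. For subanalytic constraints, Theorem \ref{T:approx} treats infeasible approximate KKT points with arbitrary multipliers.

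For polynomial constraints we give $k$ and $q$ explicitly in terms of the dimension and the degree (Corollary \ref{C:poly}), and we prove a lower bound (Theorem \ref{T:lower}). Some hypothesis on $u$ is needed unless the mapping lands exactly in $\M$ (Proposition \ref{P:smooth}). As in \cite{XLT}, the equivalence is local around the feasible region.

\paragraph{Organization}
Section 2 collects the definitions and constants. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

\section{Notations, definitions and constants}

\subsection{Notations}
Norms are Euclidean, and $J_F$ is the transposed Jacobian of $F$, so that $J_{F\circ G}(y)=J_G(y)J_F(G(y))$. The Clarke subdifferential is $\partial$. For a closed set $S$, we write $\T_S(z)$ for the Bouligand tangent cone, $\T_S(z)^\circ$ for its polar, and $\N_S(z)\supseteq\T_S(z)^\circ$ for the limiting normal cone \cite[Chapter 6]{RW}. Put
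\[
\X:=\{z:u(z)=0,\ v(z)\le0\},\qquad \K_D:=\D^{-1}(\X).
\]
Then $\K=\M\cap\X=\M\cap\K_D$, and $\K_D$ is the feasible region of \ref{DCDP}. For $z\notin\M$ let $\hat c(z):=c(z)/\norm{c(z)}$. Following \cite{AMSv}, we measure the violation of complementarity by
\[
\chi(z,\lambda,\mu):=\sum_i|\lambda_iu_i(z)|+\sum_i|\mu_iv_i(z)| .
\]

\subsection{Preliminaries}
We use the notions of stationarity of \cite{XLT}.

\begin{defin}
A point $x\in\K$ is a \emph{first-order stationary point} of \ref{NLP} if $0\in\partial f(x)+\T_\K(x)^\circ$. It is a \emph{KKT point} if there are $\rho$, $\lambda$ and $\mu\ge0$ with $\mu^\top v(x)=0$ and
\[
0\in\partial\mathcal L(x,\rho,\lambda,\mu):=\partial f(x)+J_c(x)\rho+J_u(x)\lambda+J_v(x)\mu .
\]
A point $y\in\K_D$ is a \emph{first-order stationary point} of \ref{DCDP} if $0\in\partial h(y)+\T_{\K_D}(y)^\circ$. It is a \emph{KKT point} if there are $\lambda$ and $\mu\ge0$ with $\mu^\top v(\D(y))=0$ and
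\[
0\in\partial\mathcal L_D(y,\lambda,\mu):=\partial h(y)+J_{u\circ\D}(y)\lambda+J_{v\circ\D}(y)\mu .
\]
KKT points of \ref{CDP} are defined in the same way.
\end{defin}

\begin{defin}
A point $x\in\K$ is \emph{quasinormal} if there is no nonzero $(\rho,\lambda,\mu)$ with $\mu\ge0$ that has the following two properties. First, $J_c(x)\rho+J_u(x)\lambda+J_v(x)\mu=0$. Second, along some sequence $z_j\to x$, each nonzero entry of $(\rho,\lambda,\mu)$ has a positive product with the corresponding entry of $(c,u,v)(z_j)$.
\end{defin}

Quasinormality follows from each of the Mangasarian--Fromovitz, constant rank and constant positive linear dependence conditions \cite{AMS}. Our analysis uses two variants of the nonsmooth \L ojasiewicz inequality \cite{BDL} for $\norm c$ on $\X$. They allow the direction $\hat c(z)$ to be perturbed.

\begin{defin}\label{Def:L}
Let $x\in\K$ and $\theta\in(0,1]$. Property $(\mathrm L_\theta)$ holds at $x$ if there are $\kappa>0$, $\eta\in(0,1)$ and an open ball $V$ centered at $x$ such that
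\begin{equation}\label{L}
\dist\big(0,J_c(z)\rho+\N_\X(z)\big)\ge\kappa\norm{c(z)}^{1-\theta}
\end{equation}
whenever $z\in(V\cap\X)\setminus\M$ and $\norm{\rho-\hat c(z)}<\eta$. Property $(\mathrm{SL}_\theta)$ holds at $x$ if, for some such $\kappa,\eta,V$,
\begin{equation}\label{SL}
\norm{c(z)}^\theta\,\norm{J_c(z)\rho+J_u(z)\lambda+J_v(z)\mu}+\chi(z,\lambda,\mu)\ge\kappa\norm{c(z)}
\end{equation}
whenever $z\in V\setminus\M$, $\norm{\rho-\hat c(z)}<\eta$, $\lambda\in\R^{N_E}$ and $\mu\in\R^{N_I}$.
\end{defin}

\subsection{Constants}
Given $x,\theta,\kappa,\eta,V$ as in Definition \ref{Def:L}, we choose the parameters in \eqref{D} as follows.

\begin{cond}\label{Cond}
We have $2/\theta-1\le q\le2^{k-1}$. If $q<2^{k-1}$, then $\omega>0$ is arbitrary. If $q=2^{k-1}$, then $\omega\ge\omega_0$, where $\omega_0$ comes from Lemma \ref{Le:transfer} and depends only on $c,\A,x,k,\eta$.
\end{cond}

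Let $L$ be a Lipschitz constant of $f$ on $V$, and set
\[
\alpha:=(q+1)\theta-2\ge0,\qquad\Gamma:=\frac{16(q+1)\omega^\theta}{\kappa}.
\]
For an open neighborhood $U$ of $x$ on which $\norm c\le1$, define the open set
\[
U_\beta:=\{y\in U:\ \Gamma L\norm{c(y)}^\alpha<\beta\},\qquad\text{where }0^0:=1 .
\]
Thus $U_\beta=U$ whenever $\beta>\Gamma L$. If $\alpha>0$, then $U_\beta\supseteq U\cap\M$ for every $\beta>0$.

\section{Theoretical Properties}

\begin{prop}\label{P:cdm}
The mapping $\D$ is a constraint dissolving mapping, and $J_\D=J_\A$ on $\M$. Moreover,
\begin{equation}\label{dh}
\partial h(y)=J_\D(y)\,\partial f(\D(y))+\beta J_c(y)c(y).
\end{equation}
\end{prop}

So \ref{DCDP} is an instance of \ref{CDP} with $\tau=0$ and $\gamma=0$, and it inherits constraint qualifications from \ref{NLP} as described in \cite[Section 3.1]{XLT}. If $q$ is even, then $\D$ is as smooth as $c$ and $\A$, and it is polynomial when they are.

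\subsection{\L ojasiewicz properties}
The two properties of Definition \ref{Def:L} hold in great generality. The proofs are in Section \ref{S:pL}.

\begin{prop}\label{P:quasi}
Let $x\in\K$. Property $(\mathrm{SL}_\theta)$ implies $(\mathrm L_\theta)$ with the same constants. If $x$ is quasinormal, then $(\mathrm L_1)$ holds at $x$.
\end{prop}

\begin{theo}\label{T:sub}
Suppose that $c,u,v$ are subanalytic, for example real analytic or semialgebraic. Then at every $x\in\K$, property $(\mathrm{SL}_\theta)$ holds for some $\theta\in(0,1]$.
\end{theo}

\subsection{Stationarity}
We now state the main results. They are proved in Section \ref{S:pS}.

\begin{theo}\label{T:main}
Suppose that $(\mathrm L_\theta)$ holds at $x\in\K$ and that Condition \ref{Cond} is satisfied. Then there are an open neighborhood $U$ of $x$ and a constant $\nu>0$, both independent of $f$ and $\beta$, with the following properties.
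\begin{enumerate}
\item For every $y\in U_\beta\cap\K_D$,
\begin{equation}\label{main}
\dist\big(0,\partial h(y)+\N_{\K_D}(y)\big)\ge\nu\beta\norm{c(y)} .
\end{equation}
\item For every $y\in U_\beta\cap\K_D$ there is $\hat y\in\K$ with
\[
\norm{\hat y-\D(y)}\le\Gamma\norm{c(y)}^2,\qquad f(\hat y)\le h(y)-\tfrac\beta4\norm{c(y)}^2 .
\]
\item In $U_\beta$, the problems \ref{NLP} and \ref{DCDP} have the same KKT points, the same first-order stationary points and the same local minimizers.
\end{enumerate}
In particular, all this holds on the whole of $U$ for every $\beta>\Gamma L$.
\end{theo}

At a quasinormal point one may take $k=q=1$ with $\omega$ large. For subanalytic constraints one may take any sufficiently large $q$, any $k$ with $2^{k-1}>q$, and $\omega=1$.

A solver usually stops at a point outside $\K_D$, and on a degenerate problem its multipliers may diverge. The next theorem covers this situation.

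\begin{theo}\label{T:approx}
Suppose that $(\mathrm{SL}_\theta)$ holds at $x\in\K$ and that Condition \ref{Cond} is satisfied. Let $U$ be as in Theorem \ref{T:main}. There is a constant $C$, independent of $f$ and $\beta$, such that for all $y\in U_\beta$ and all $\lambda,\mu$, the point $z=\D(y)$ satisfies $\norm{c(z)}\le2\omega\norm{c(y)}^{q+1}$ and
\[
\beta\norm{c(y)}+\inf_\rho\dist\big(0,\partial\mathcal L(z,\rho,\lambda,\mu)\big)
\le C\Big(\dist\big(0,\partial\mathcal L_D(y,\lambda,\mu)\big)+\sqrt{\beta\,\chi(z,\lambda,\mu)}\Big).
\]
\end{theo}

The values $u(z)$ and $v(z)$ are the constraint values of \ref{DCDP} at $y$. Hence $\D$ sends approximate KKT points of \ref{DCDP} to approximate KKT points of \ref{NLP}, with complementarity measured by $\chi$ and with constants that do not depend on the multipliers.

\begin{rmk}
The requirement $(q+1)\theta\ge2$ is sharp. Take $c(y)=y_2$, $\A(y)=(y_1,0)$, $u(y)=y_2-y_1^d$ and $f(y)=-y_1$ on $\R^2$, so that $\K=\{0\}$. The curve $\X$ has tangent vector $(1,dz_1^{d-1})$, which gives $(\mathrm L_{1/d})$. On the part of $\K_D$ with $y_1,y_2>0$ we have $h=-\omega^{1/d}y_2^{(q+1)/d}+\beta y_2^2/2$. If $q+1<2d$, the origin is a local minimizer of \ref{DCDP} for no $\beta$. If $q+1=2d$, a positive threshold is needed.
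\end{rmk}

\subsection{Polynomial Constrained Case}
For polynomial constraints the exponent can be fixed in advance. Singly exponential bounds are known for the gradient inequality of one polynomial \cite{DK} and for comparing two continuous semialgebraic functions on a compact set \cite{BMN}. We need such a bound for \eqref{SL}, in which the multipliers are unbounded. The two theorems below are proved in Section \ref{S:pP}.

\begin{theo}\label{T:poly}
Let $c,u,v$ be polynomial mappings of degree at most $d$, and put $E:=2^{11n+6}d^n$. Then $(\mathrm{SL}_{1/E})$ holds at every point of $\K$.
\end{theo}

\begin{coro}\label{C:poly}
Let $c$ be polynomial of degree at most $d$, and let $\A$ be any constraint dissolving mapping. Define $\D$ by
\[
\omega=1,\qquad q=2E,\qquad k=\lfloor\log_2E\rfloor+3\le n\log_2d+11n+9 .
\]
Then the conclusions of Theorems \ref{T:main} and \ref{T:approx} hold at every $x\in\K$, for every $f$ and any number of polynomial constraints $u,v$ of degree at most $d$. In particular, for every $\beta>0$, the problems \ref{NLP} and \ref{DCDP} have the same KKT points, first-order stationary points and local minimizers in a neighborhood of $\K$ that does not shrink as $\beta$ grows.
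\end{coro}

Indeed, $q<2^{k-1}$ and $\alpha=1/E>0$, and we take the union of the sets $U_\beta$ over $x\in\K$. The next theorem bounds the required order of vanishing from below, for all smooth mappings. It adapts the classical chain of equations recalled in \cite[Example 1]{BMN}.

\begin{theo}\label{T:lower}
Let $c$ be polynomial of degree at most $d$ with $p<n$, and let $\Phi$ be a $C^\infty$ constraint dissolving mapping. Suppose that some partial derivative of $c\circ\Phi$ of order less than $2d^{n-p}$ is nonzero somewhere on $\M$. Then there are an affine $f$, a polynomial mapping $u$ of degree at most $d$, and a strict local minimizer $x$ of \ref{NLP} (with $N_I=0$) such that, for all $\beta\ge0$ and $\tau\ge0$, the point $x$ is not a local minimizer of \ref{CDP} formed with $\Phi$.
\end{theo}

\begin{rmk}
By Lemma \ref{Le:transfer}(1), a $C^\infty$ damped mapping satisfying Condition \ref{Cond} has order of vanishing $q+1\le2^k$. So Corollary \ref{C:poly} requires $k\ge(n-p)\log_2d+1$ for such mappings.

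Other polynomial constructions cannot do essentially better. Let $n,d\ge2$, let $c(y)=\norm y^2-1$, and let $\Phi$ be a polynomial constraint dissolving mapping that preserves local minimizers for all constraints of degree at most $d$. Since $\Phi$ is nonconstant, it is unbounded, so $c\circ\Phi$ is a nonzero polynomial of degree $2\deg\Phi$. Theorem \ref{T:lower} gives $\deg\Phi\ge d^{n-1}$. Evaluating $\Phi$ without divisions therefore takes at least $(n-1)\log_2d$ successive rounds of multiplications. Corollary \ref{C:poly} with $\A(y)=y(3-\norm y^2)/2$ takes $O(n\log d)$ rounds.
\end{rmk}

\subsection{Necessity of damping and tameness}
The three results of this subsection are proved in Section \ref{S:pN}. The first shows that damping is needed only when the equality constraints are degenerate.

\begin{prop}\label{P:licq}
Suppose that $[J_c(x),J_u(x)]$ has full column rank at $x\in\K$, and fix $\tau$. Let $L$ be a Lipschitz constant of $f$ on the unit ball around $x$. There are a neighborhood $U$ of $x$ and a constant $C$, independent of $f,\beta,\gamma$, such that \ref{NLP} and \ref{CDP} have the same KKT points in $U$ whenever $\beta>CL$ and all $\gamma_i\ge C$.
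\end{prop}

In the degenerate case, the multipliers cannot be removed from \eqref{old}, however often $\A$ is iterated.

\begin{prop}\label{P:fail}
On $\R^4$ with coordinates $(a,b,s,t)$, let $N_I=0$ and
\[
f=-a^2-b^2,\quad c=(s,t),\quad u=t-(1+a^2)s-b^4,\quad \A=\big(a,\,b,\,s^3,\,s^3+s^4+t^2(t-s)\big).
\]
Fix $k\ge1$ and $\tau\ge0$. For every large $\beta$, problem \ref{CDP} formed with $\A^k$ has a KKT point $y_\beta\notin\M$, and $y_\beta\to0\in\K$ as $\beta\to\infty$.
\end{prop}

Finally, arbitrary smooth constraints would require a mapping that lands exactly in $\M$.

\begin{prop}\label{P:smooth}
Let $\Phi$ be a constraint dissolving mapping such that $c\circ\Phi$ does not vanish identically near $x\in\M$. Then there are a $C^\infty$ function $u$ with $\K=\{x\}$ (and $N_I=0$) and points $y_j\notin\M$ converging to $x$ that are local minimizers of \ref{CDP}, formed with $\Phi$ and $\tau=0$, for every $f$ and every $\beta\ge0$.
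\end{prop}

\section{Conclusion}
One convex combination, added to finitely many evaluations of a constraint dissolving mapping, makes the partial penalty of \cite{XLT} exact with a threshold free of multipliers. For subanalytic constraints no qualification of the further constraints is needed. For polynomial constraints, $\Theta(n\log d)$ evaluations are necessary and sufficient in the worst case. The parameters in Corollary \ref{C:poly} are worst-case values in exact arithmetic. We have not bounded $\kappa$ or the size of $U$ in terms of the coefficients, and we make no claim about numerical performance.

\appendix
\section{Proofs for Theoretical Results}

\subsection{Preliminary lemmas}
For $x\in\M$, the matrix $J_\A(x)^\top$ maps $\R^n$ into the tangent space of $\M$ and is the identity on that space. Hence, as in \cite[Lemmas A.4--A.6]{XLT},
\begin{equation}\label{proj}
J_\A(x)^2=J_\A(x),\qquad\ker J_\A(x)=\range J_c(x).
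\end{equation}
We write $B:=\A^k$. For a point $y$ we abbreviate
\[
r:=\norm{c(y)},\qquad\varepsilon:=\omega r^q,\qquad e:=\hat c(y)\quad(e:=0\text{ if }y\in\M).
\]

\begin{lem}\label{Le:est}
As $y\to x\in\M$,
\[
y-B(y)=O(r),\qquad c(B(y))=O(r^{2^k}),\qquad J_B(y)J_c(B(y))=O(r^{2^{k-1}}).
\]
\end{lem}
\begin{proof}
Since $J_c(x)$ has rank $p$, we have $\dist(y,\M)=O(r)$. The mapping $y-B(y)$ is locally Lipschitz and vanishes on $\M$, which gives the first estimate. Both $c\circ\A$ and its locally Lipschitz Jacobian vanish on $\M$, so $J_{c\circ\A}(y)=O(r)$ and $c(\A(y))=O(r^2)$. The second estimate follows by induction. The third follows from $J_{c\circ B}(y)=J_{\A^{k-1}}(y)J_{c\circ\A}(\A^{k-1}(y))$.
\end{proof}

\paragraph{Proof for Proposition \ref{P:cdm}}
\begin{proof}
Clearly $\D$ fixes $\M$. Off $\M$, differentiation gives
\begin{equation}\label{JD}
J_\D(y)=(1-\varepsilon)J_B(y)+\varepsilon I+q\omega r^{q-1}J_c(y)\,e\,(y-B(y))^\top .
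\end{equation}
Since $\D(y)-B(y)=O(r^2)$, we have $J_\D=J_B=J_\A$ on $\M$ by \eqref{proj}. Thus \eqref{JD} holds everywhere, and $J_\D J_c=0$ on $\M$.

For the local Lipschitz continuity of $J_\D$, only the factor $e\,(y-B(y))^\top$ near $\M$ needs attention. For $y\notin\M$ and any $y'$ we have $\norm{e(y)-e(y')}\le2\norm{c(y)-c(y')}/r$. Since $y-B(y)$ is locally Lipschitz and $O(r)$, this factor is locally Lipschitz. Finally, \eqref{dh} is the chain rule for regular functions \cite[Theorem 2.3.10]{Cl}.
\end{proof}

The next lemma contains everything we need about damping.

\begin{lem}\label{Le:transfer}
Let $x\in\M$, $\eta\in(0,1)$ and $1\le q\le2^{k-1}$. If $q=2^{k-1}$, assume that $\omega\ge\omega_0$ for a sufficiently large $\omega_0$. Then there are an open neighborhood $U$ of $x$ and constants $\nu,C_1>0$ such that the following holds for $y\in U\setminus\M$ and $z=\D(y)$.
\begin{enumerate}
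\item The matrix $J_\D(y)$ is invertible, and $\varepsilon r/2\le\norm{c(z)}\le2\varepsilon r$.
\item For every $\zeta\in\R^n$, we have $\dist(\zeta,\range J_c(z))\le C_1\norm{J_\D(y)\zeta}$.
\item If $\beta>0$ and $\norm{J_\D(y)\zeta+\beta J_c(y)c(y)}\le\nu\beta r$, then there is $\rho$ with
\[
\norm{\rho-\hat c(z)}<\eta,\qquad\norm{J_c(z)\rho+t\zeta}\le\varepsilon,\qquad\text{where }t:=\frac{(q+1)\varepsilon}{\beta r}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $\Delta:=\norm{y-x}+r+\varepsilon+r^{2^{k-1}-q}/\omega$. The estimates below hold for small $\Delta$, with constants that depend on $c,\A,x,k,q$ but not on $\omega$.

By Lemma \ref{Le:est}, $z-B(y)=O(\varepsilon r)$ and $z-y=O(r)$. For each $y'\in\{B(y),z\}$, Taylor's formula gives
\[
J_c(y')^\top(y-B(y))=c(y)-c(B(y))+O(r^2)=re+O(r^2).
\]
Expanding $c$ at $B(y)$ and using $2^k-1\ge2^{k-1}$, we obtain
\begin{equation}\label{cz}
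c(z)=\varepsilon re+O(\varepsilon r^2+r^{2^k})=\varepsilon r\,(e+O(\Delta)).
\end{equation}
Moreover, $J_B(y)J_c(z)=O(r^{2^{k-1}}+\varepsilon r)=O(\varepsilon\Delta)$. Hence \eqref{JD} yields
\begin{equation}\label{two}
\varepsilon^{-1}J_\D(y)J_c(z)=J_c(x)(I+qee^\top)+O(\Delta),\qquad J_\D(y)=J_\A(x)+O(\Delta).
\end{equation}

Let $W:=\range J_\A(x)$, and define linear mappings $\R^p\times W\to\R^n$ by
\[
\Lambda(\rho,\pi):=J_\D(y)\big(\varepsilon^{-1}J_c(z)\rho+\pi\big),\qquad
\Lambda_0(\rho,\pi):=J_c(x)(I+qee^\top)\rho+\pi .
\]
By \eqref{proj}, $\R^n=\range J_c(x)\oplus W$ and $J_\A(x)$ is the identity on $W$. So $\Lambda_0$ is invertible, with an inverse bounded uniformly in $e$, and $\Lambda=\Lambda_0+O(\Delta)$ by \eqref{two}. For small $\Delta$ it follows that $\Lambda$ is invertible with $\norm{\Lambda^{-1}}\le C_1$. Then $J_\D(y)$ is onto, hence invertible. Together with \eqref{cz} this proves (1). It also shows that every $\zeta$ can be written as
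\begin{equation}\label{dec}
\zeta=\varepsilon^{-1}J_c(z)\rho+\pi,\qquad(\rho,\pi)=\Lambda^{-1}J_\D(y)\zeta,
\end{equation}
which proves (2).

For (3), apply \eqref{dec} to $\zeta':=-t\zeta/\varepsilon$. By hypothesis,
\[
J_\D(y)\zeta'=(q+1)J_c(y)e+O(\nu)=\Lambda(e,0)+O(\Delta+\nu).
\]
Thus $(\rho,\pi)=(e,0)+O(\Delta+\nu)$ and $J_c(z)\rho+t\zeta=-\varepsilon\pi$. By \eqref{cz}, $\hat c(z)=e+O(\Delta)$. So (3) holds once $\Delta$ and $\nu$ are below a constant that does not depend on $\omega$.

Finally, as $y\to x$, the quantity $\Delta$ tends to $0$ if $q<2^{k-1}$ and to $1/\omega$ if $q=2^{k-1}$. This determines first $\omega_0$ and then $U$.
\end{proof}

The next two lemmas are standard. The first is the penalty argument of \cite{BO}. The second passes from a slope bound to an error bound, as is usual in exact penalization \cite{Do}.

\begin{lem}\label{Le:normal}
Let $z\in\X$ and $\xi\in\N_\X(z)$. There are $z_j\to z$ and $t_j>0$ such that $\lambda^j:=t_ju(z_j)$ and $\mu^j:=t_j\max\{v(z_j),0\}$ satisfy
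\[
J_u(z_j)\lambda^j+J_v(z_j)\mu^j\to\xi,\qquad\chi(z_j,\lambda^j,\mu^j)\to0 .
\]
\end{lem}
\begin{proof}
By a diagonal argument we may assume $\xi\in\T_\X(z)^\circ$. Then there is a $C^1$ function $\psi$ with $\nabla\psi(z)=\xi$ whose unique maximizer on $\X$ is $z$ \cite[Theorems 6.11 and 6.28]{RW}. Let $P:=\frac12\norm u^2+\frac12\norm{\max\{v,0\}}^2$, and let $z_j$ minimize $jP-\psi$ on the closed unit ball around $z$. Then
\[
0\le jP(z_j)\le\psi(z_j)-\psi(z).
\]
So every cluster point of $(z_j)$ lies in $\X$ and maximizes $\psi$ there. Hence $z_j\to z$ and $jP(z_j)\to0$. For large $j$ we have $j\nabla P(z_j)=\nabla\psi(z_j)\to\xi$. Take $t_j=j$.
\end{proof}

\begin{lem}\label{Le:eb}
Suppose that $(\mathrm L_\theta)$ holds at $x$. For every $z\in\X$ close enough to $x$ there is $\hat z\in\K\cap V$ with $\norm{\hat z-z}\le\frac4{\kappa\theta}\norm{c(z)}^\theta$.
\end{lem}
\begin{proof}
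We may assume $s:=\norm{c(z)}^\theta>0$. Put $b:=4s/(\kappa\theta)$, and let $\hat z$ minimize $\norm{c(\cdot)}^\theta+s\norm{\cdot-z}^2/b^2$ on $\X$. Comparison with $z$ gives $\norm{\hat z-z}\le b$, so $\hat z\in V$ when $z$ is close to $x$. If $c(\hat z)\ne0$, then optimality gives
\[
\theta\norm{c(\hat z)}^{\theta-1}\dist\big(0,J_c(\hat z)\hat c(\hat z)+\N_\X(\hat z)\big)\le2s/b=\kappa\theta/2,
\]
contrary to \eqref{L}.
\end{proof}

\subsection{Proofs for Section 3.1}\label{S:pL}

\paragraph{Proof for Proposition \ref{P:quasi}}
\begin{proof}
Let $z,\rho$ be as in \eqref{L}, and let $\xi\in\N_\X(z)$. For large $j$, inequality \eqref{SL} applies to $\rho$ and the sequences of Lemma \ref{Le:normal}. In the limit it gives $\norm{J_c(z)\rho+\xi}\ge\kappa\norm{c(z)}^{1-\theta}$. This proves the first claim.

Suppose that $(\mathrm L_1)$ fails. Then there are $z_j\to x$ in $\X\setminus\M$ and $\xi_j\in\N_\X(z_j)$ with $J_c(z_j)\hat c(z_j)+\xi_j\to0$. Applying Lemma \ref{Le:normal} to each $\xi_j$, we find $z_j'\to x$ outside $\M$ such that
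\[
J_c(z_j')\hat c(z_j')+J_u(z_j')\lambda^j+J_v(z_j')\mu^j\to0,
\]
where $(\lambda^j,\mu^j)$ is a positive multiple of $(u(z_j'),\max\{v(z_j'),0\})$. The vectors $(\hat c(z_j'),\lambda^j,\mu^j)$ have norm at least one. Normalize them and pass to a convergent subsequence. The limit $(\rho,\lambda,\mu)$ is nonzero, $\mu\ge0$, and $J_c(x)\rho+J_u(x)\lambda+J_v(x)\mu=0$. For large $j$, each of its nonzero entries has the sign of the corresponding entry of $(c,u,v)(z_j')$. So $x$ is not quasinormal.
\end{proof}

\paragraph{Proof for Theorem \ref{T:sub}}
We use two theorems of Hironaka, in the form given in \cite[Theorem 0.1 and Section 4]{BM}.
\begin{itemize}
\item Every closed subanalytic set is the image of a real analytic manifold under a proper analytic mapping.
\item A nonzero analytic function on a connected real analytic manifold can be pulled back, by a proper surjective analytic mapping from another real analytic manifold, to a function with normal crossings. This means that near each point, in suitable coordinates, it is a monomial times a nonvanishing analytic function.
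\end{itemize}
Deriving gradient inequalities from normal crossings is a known method, see \cite{Fe}.

\begin{proof}
Let $\mathcal B$ be a closed ball centered at $x$. Apply the first theorem to the graph of $(c,u,v)$ over $\mathcal B$. This gives a compact manifold on which the pullbacks of $c,u,v$ are analytic. Discard the components on which the pullback of $c$ vanishes identically. On each remaining component, apply the second theorem to the product of the pullback of $\norm c^2$ and the nonzero pullbacks of the $u_i$ and $v_i$. An analytic factor of a monomial is locally a monomial times a nonvanishing function.

By compactness we obtain finitely many mappings $\pi$ into $\R^n$, each analytic near a closed cube, such that the images of the cubes cover $\mathcal B\setminus\M$ and the following holds on each cube.
\begin{enumerate}
\item[(a)] For each component $g$ of $(u,v)$, the function $g\circ\pi$ is zero or is a monomial times a nonvanishing analytic function.
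\item[(b)] We have $c(\pi(w))=w^b\psi(w)$ for a multi-index $b$ and a nonvanishing analytic mapping $\psi$.
\end{enumerate}
For (b), note that $\norm{c\circ\pi}^2$ is nonnegative, so its monomial has the form $w^{2b}$. Each component of $c\circ\pi$ is then analytic and $O(|w^b|)$, hence divisible by $w^b$.

Let $z\notin\M$ be close to $x$, and write $z=\pi(w)$. Since $\norm{c(z)}$ is small, $b\ne0$ on this cube. Let $1/\theta$ be the largest value of $|b|=\sum_ib_i$ over all cubes. Among the indices with $b_i>0$, choose $i$ with $|w_i|$ smallest. Then $|w_i|^{|b|}\le|w^b|=O(\norm{c(z)})$, so $w_i=O(\norm{c(z)}^\theta)$. Put $\delta:=b_i^{-1}w_i\,\partial_i\pi(w)$. The chain rule, (a) and (b) give
\[
\norm\delta\le C\norm{c(z)}^\theta,\qquad\norm{J_c(z)^\top\delta-c(z)}\le C\norm{c(z)}^{1+\theta},\qquad|\inner{\nabla g(z),\delta}|\le C|g(z)|,
\]
with $C$ independent of $z$. If $\norm{\rho-\hat c(z)}<1/2$, then $\inner{\rho,c(z)}\ge\norm{c(z)}/2$ and $\norm\rho\le3/2$. Therefore, for $z$ close to $x$ and all $\lambda,\mu$,
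\[
\inner{J_c(z)\rho+J_u(z)\lambda+J_v(z)\mu,\ \delta}\ge\tfrac14\norm{c(z)}-C\chi(z,\lambda,\mu).
\]
The Cauchy--Schwarz inequality gives \eqref{SL} with $\eta=1/2$ and $\kappa=1/(4C)$.
\end{proof}

\subsection{Proofs for Section 3.2}\label{S:pS}
Take $U$ and $\nu$ from Lemma \ref{Le:transfer}. Shrink $U$ so that $r\le1$ and $\omega^\theta r\le\kappa/8$ on $U$, and so that $\D(U)$ lies in $V$ and in the neighborhood from Lemma \ref{Le:eb}. These choices do not involve $f$ or $\beta$.

Let $y\in U_\beta\setminus\M$ and $z=\D(y)$, and let $t$ be as in Lemma \ref{Le:transfer}(3). Since $(\varepsilon r)^\theta=\omega^\theta r^{2+\alpha}$ and $\Gamma Lr^\alpha<\beta$,
\begin{equation}\label{key}
\begin{aligned}
\varepsilon+tL&=(\varepsilon r)^{1-\theta}\,\omega^\theta\Big(r^{1+\alpha}+\frac{(q+1)Lr^\alpha}\beta\Big)\\
&\le\Big(\frac\kappa8+\frac\kappa{16}\Big)(\varepsilon r)^{1-\theta}\le\frac\kappa2\norm{c(z)}^{1-\theta}.
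\end{aligned}
\end{equation}
The last step uses $\varepsilon r\le2\norm{c(z)}$, which also shows that $z\notin\M$.

\paragraph{Proof for Theorem \ref{T:main}}
\begin{proof}
Statements (1) and (2) are trivial for $y\in\M$, with $\hat y=y$. So for these two statements let $y\in(U_\beta\cap\K_D)\setminus\M$ and $z=\D(y)\in\X$.

(1) Since $J_\D(y)$ is invertible, $\N_{\K_D}(y)=J_\D(y)\N_\X(z)$ \cite[Exercise 6.7]{RW}. If \eqref{main} fails, then by \eqref{dh} there are $w\in\partial f(z)$ and $\xi\in\N_\X(z)$ such that Lemma \ref{Le:transfer}(3) applies to $\zeta=w+\xi$. As $\norm w\le L$, we get $\rho$ with $\norm{\rho-\hat c(z)}<\eta$ and $\norm{J_c(z)\rho+t\xi}\le\varepsilon+tL$. Since $t\xi\in\N_\X(z)$, this and \eqref{key} contradict \eqref{L}.

(2) Let $\hat y$ be the point that Lemma \ref{Le:eb} provides for $z$. Using $\norm{c(z)}\le2\varepsilon r$ and $1/\theta\le(q+1)/2$, we get
\[
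\norm{\hat y-z}\le\frac{8\omega^\theta}{\kappa\theta}r^{2+\alpha}\le\frac\Gamma4r^{2+\alpha}.
\]
Hence $f(\hat y)\le f(z)+\frac14\Gamma Lr^{2+\alpha}\le f(z)+\frac\beta4r^2=h(y)-\frac\beta4r^2$.

(3) KKT points and first-order stationary points of \ref{DCDP} satisfy $0\in\partial h(y)+\N_{\K_D}(y)$. So do its local minimizers \cite[Theorem 8.15]{RW}. By (1), all such points in $U_\beta$ lie in $\M\cap\K_D=\K$. It remains to compare the two problems at a point $y\in U_\beta\cap\K$. There $\D(y)=y$ and $J_\D(y)=J_\A(y)$.

\emph{KKT points.} We have $\partial\mathcal L_D(y,\lambda,\mu)=J_\A(y)\big(\partial f(y)+J_u(y)\lambda+J_v(y)\mu\big)$. By \eqref{proj}, this set contains $0$ if and only if $0\in\partial\mathcal L(y,\rho,\lambda,\mu)$ for some $\rho$. This step is \cite[Theorem 3.7(2)]{XLT}.

\emph{First-order stationary points.} We claim that $J_\A(y)^\top\T_{\K_D}(y)=\T_\K(y)$. The inclusion $\supseteq$ holds because $\K\subseteq\K_D$ and $J_\A(y)^\top$ fixes the vectors tangent to $\M$. Conversely, let $y_j\in\K_D$ and $t_j\downarrow0$ with $(y_j-y)/t_j\to\delta$. Then $c(y_j)=O(t_j)$, so (2) gives points $\hat y_j=\D(y_j)+O(t_j^2)$ in $\K$. Hence $(\hat y_j-y)/t_j\to J_\A(y)^\top\delta$, which proves the claim. Consequently, for $w\in\partial f(y)$, we have $-w\in\T_\K(y)^\circ$ if and only if $-J_\A(y)w\in\T_{\K_D}(y)^\circ$. Now use \eqref{dh}.

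\emph{Local minimizers.} Since $\K\subseteq\K_D$ and $h=f$ on $\K$, local minimality of $y$ for \ref{DCDP} implies local minimality for \ref{NLP}. Conversely, let $y$ be a local minimizer of \ref{NLP}. If $y'\in\K_D$ is close to $y$, then the point $\hat y'\in\K$ from (2) is close to $y$. Hence $h(y')\ge f(\hat y')\ge f(y)=h(y)$.
\end{proof}

\paragraph{Proof for Theorem \ref{T:approx}}
\begin{proof}
Let $R:=\dist(0,\partial\mathcal L_D(y,\lambda,\mu))$. Choose $w\in\partial f(z)$ such that $\zeta:=w+J_u(z)\lambda+J_v(z)\mu$ satisfies $\norm{J_\D(y)\zeta+\beta J_c(y)c(y)}=R$. If $y\in\M$, then $z=y$ and $\zeta-J_\D(y)\zeta\in\range J_c(y)$ by \eqref{proj}, which gives the claim.

Let $y\notin\M$. The bound on $\norm{c(z)}$ is Lemma \ref{Le:transfer}(1). Suppose that $R\le\nu\beta r$. Then Lemma \ref{Le:transfer}(3) and \eqref{key} give $\rho$ with $\norm{\rho-\hat c(z)}<\eta$ and
\[
\norm{J_c(z)\rho+J_u(z)(t\lambda)+J_v(z)(t\mu)}\le\tfrac\kappa2\norm{c(z)}^{1-\theta}.
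\]
By \eqref{SL}, $t\chi(z,\lambda,\mu)\ge\frac\kappa2\norm{c(z)}\ge\frac\kappa4\varepsilon r$. That is, $\beta r^2\le4(q+1)\chi(z,\lambda,\mu)/\kappa$. So, whether or not $R\le\nu\beta r$,
\[
\beta r\le R/\nu+2\sqrt{(q+1)\beta\,\chi(z,\lambda,\mu)/\kappa}.
\]
Finally, Lemma \ref{Le:transfer}(2) gives $\dist(\zeta,\range J_c(z))\le C_1\big(R+\norm{J_c(y)}\beta r\big)$, and $J_c$ is bounded on $U$.
\end{proof}

\subsection{Proofs for Section 3.3}\label{S:pP}
A polynomial on $\mathbb C^n\times\mathbb C^m$ has bidegree at most $(d_1,d_2)$ if its degrees in the two groups of variables are at most $d_1$ and $d_2$. The degree of an affine algebraic set is the sum of the degrees of its irreducible components. By \cite[Theorem 1 and Lemma 2]{He}, this degree does not increase when we intersect with an affine subspace, or when we take the closure of the image under an affine mapping.

\begin{lem}\label{Le:deg}
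Let $\Psi:\mathbb C^n\times\mathbb C^m\to\mathbb C^2$ be polynomial. Suppose that its components and the $2\times2$ minors of its Jacobian have bidegree at most $(d_1,d_2)$, where $d_1,d_2\ge1$. Then some nonzero polynomial of degree at most $\binom{n+m}nd_1^nd_2^m$ vanishes at all critical values of $\Psi$.
\end{lem}
\begin{proof}
Embed $\mathbb C^{n+m}$ by all nonconstant monomials of bidegree at most $(d_1,d_2)$. The image is an affine chart of the Segre--Veronese variety, whose degree is $\binom{n+m}nd_1^nd_2^m$. In this embedding, the critical set is a section by an affine subspace and $\Psi$ is an affine mapping. So the Zariski closure of the set of critical values has at most this degree. The set of critical values is constructible and has measure zero by Sard's theorem, so its closure consists of curves and points. Multiply the equations of the curves and of one line through each isolated point.
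\end{proof}

\paragraph{Proof for Theorem \ref{T:poly}}
As in \cite{DK,BMN}, we read the exponent from the equation of a plane curve.

\begin{proof}
Write $g=(u,v)$, and denote all its multipliers by $\lambda$. By Theorem \ref{T:sub}, \eqref{SL} holds with some constants $\theta_0,\kappa_0,\eta_0$ on a closed ball of radius $\varrho$ around $x$. Fix $\eta_1\in(0,\eta_0)$ with $\sqrt n\,\eta_1\le\kappa_0/2$.

\emph{Step 1: a function of one variable.} Fix a set $I$ of at most $n$ constraint indices. For $(z,a,\lambda)\in\R^n\times\R^p\times\R^I$, put
\begin{gather*}
F:=J_c(z)(c(z)+a)+\sum_{i\in I}\lambda_i\nabla g_i(z),\qquad b_1:=\varrho^2-\norm{z-x}^2,\\
b_2:=\eta_1^2\norm{c(z)}^4-\norm{c(z)}^2\norm a^2-\sum_{i\in I}\lambda_i^2g_i(z)^2,\\
\varphi(s):=\inf\{\norm F^2:\ b_1\ge0,\ b_2\ge0,\ \norm{c(z)}^2=s\}.
\end{gather*}
The function $\varphi$ is semialgebraic. It is finite for small $s>0$, because $c$ is a submersion at $x$ and we may take $a=0$ and $\lambda=0$.

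At a point admissible in this infimum, apply \eqref{SL} with $\rho=(c(z)+a)/\norm{c(z)}$ and the multipliers $\lambda/\norm{c(z)}$. Since $b_2\ge0$, we have $\norm{\rho-\hat c(z)}\le\eta_1$ and $\chi\le\sqrt n\,\eta_1\norm{c(z)}$. Hence $\norm F\ge\frac{\kappa_0}2\norm{c(z)}^{2-\theta_0}$, and so $\varphi(s)\ge\kappa_0^2s^{2-\theta_0}/4$. The Puiseux expansion of $\varphi$ therefore gives
\begin{equation}\label{puis}
\varphi(s)\sim\varphi_0s^\sigma\quad(s\downarrow0),\qquad\varphi_0>0,\quad\sigma<2 .
\end{equation}

\emph{Step 2: the denominator of $\sigma$.} Introduce slack variables $\ell_1,\ell_2$, and let $\zeta=(z,a,\lambda,\ell_1,\ell_2)$. Besides $z$ there are $m\le2n+2$ variables. For $t,T>0$, put
\begin{gather*}
\Theta_{t,T}:=\norm F^2+t(b_1-\ell_1^2)^2+t(b_2-\ell_2^2)^2+\norm\zeta^2/T,\\
\varphi_{t,T}(s):=\min\{\Theta_{t,T}(\zeta):\ \norm{c(z)}^2=s\}.
\end{gather*}
For small $s>0$ the minimum is attained, by coercivity. For fixed $s$ and $T$, the minimizers stay bounded as $t\to\infty$. So $\varphi_{t,T}(s)$ increases to the minimum of $\norm F^2+\norm\zeta^2/T$ subject to $b_1=\ell_1^2$, $b_2=\ell_2^2$ and $\norm{c(z)}^2=s$. It follows that
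\[
\varphi(s)=\lim_{T\to\infty}\lim_{t\to\infty}\varphi_{t,T}(s).
\]

At a minimizer, the gradients of $\norm c^2$ and $\Theta_{t,T}$ are dependent. So $(s,\varphi_{t,T}(s))$ is a critical value of the polynomial mapping $(\norm c^2,\Theta_{t,T})$, extended to $\mathbb C^n\times\mathbb C^m$. Its components have bidegrees at most $(2d,0)$ and $(8d,4)$. Thus Lemma \ref{Le:deg} applies with $(d_1,d_2)=(10d,4)$, and
\[
\binom{n+m}n(10d)^n4^m\le2^n8^{2n+2}(16d)^n=E .
\]
We obtain polynomials $Q_{t,T}$ of degree at most $E$, with coefficient vectors of norm one, such that $Q_{t,T}(s,\varphi_{t,T}(s))=0$. Pass to convergent subsequences, first in $t$ and then in $T$. This gives $Q\ne0$ of degree at most $E$ with $Q(s,\varphi(s))=0$ for all small $s>0$.

By \eqref{puis}, the least value of $i+j\sigma$ over the monomials $s^i\varphi^j$ of $Q$ is attained at least twice. So $\sigma$ is a fraction with denominator at most $E$. Since $\sigma<2$, we get $\sigma\le2-1/E$. There are finitely many sets $I$. Hence there is $\kappa_1>0$ such that, for all $I$ and all $z\notin\M$ near $x$,
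\begin{equation}\label{Fb}
b_2\ge0\quad\Longrightarrow\quad\norm F\ge\kappa_1\norm{c(z)}^{2-1/E}.
\end{equation}

\emph{Step 3: arbitrary multipliers.} We verify \eqref{SL} with $\theta=1/E$, $\eta=\eta_1/2$ and $\kappa=\min\{\kappa_1,\eta_1/2\}$. Let $z\notin\M$ be near $x$, and let $\norm{\rho-\hat c(z)}<\eta$. We may assume that $\sum_i|\lambda_ig_i(z)|\le\frac{\eta_1}2\norm{c(z)}$, since otherwise \eqref{SL} is clear. The linear program
\[
\min_{\lambda^\pm\ge0}\ \sum_i|g_i(z)|(\lambda_i^++\lambda_i^-)\quad\text{s.t.}\quad J_g(z)(\lambda^+-\lambda^-)=J_g(z)\lambda
\]
has an optimal basic solution. So we may also assume that the support $I$ of $\lambda$ has at most $n$ elements. The point $\big(z,\ \norm{c(z)}\rho-c(z),\ \norm{c(z)}\lambda\big)$ then satisfies $b_2\ge0$. Dividing \eqref{Fb} by $\norm{c(z)}$ gives $\norm{J_c(z)\rho+J_g(z)\lambda}\ge\kappa_1\norm{c(z)}^{1-1/E}$, as required.
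\end{proof}

\paragraph{Proof for Theorem \ref{T:lower}}
\begin{proof}
Put $N:=n-p$. Let $m$ be the least order of a partial derivative of $c\circ\Phi$ that does not vanish on all of $\M$. Then $2\le m<2d^N$. Choose $x\in\M$ and $l$ such that $g:=c_l\circ\Phi$ has a nonzero derivative of order $m$ at $x$.

Let $\ell:\R^n\to\R^N$ be affine, with $\ell(x)=0$ and with linear part injective on the tangent space of $\M$ at $x$. The derivative of $\Phi$ is the identity on that space, so $(w,s):=(\ell(\Phi(y)),c(y))$ are local coordinates centered at $x$. All derivatives of $g$ of order less than $m$ vanish on $\{s=0\}$. Hence
\[
g(w,s)=H_w(s)+O(\norm s^{m+1}),
\]
where $H_w$ is a form of degree $m$ that depends continuously on $w$, and $H_0\ne0$. So there are a unit vector $s_0$, a sign $\varsigma$ and $a>0$ such that $\varsigma g(w,ts_0)\ge at^m$ for all small $w$ and all small $t>0$. Define
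\[
f:=-\ell_N,\qquad u_1:=\varsigma c_l-\ell_1^d,\qquad u_i:=\ell_{i-1}-\ell_i^d\quad(2\le i\le N).
\]
On $\K$ we have $\ell=0$. Thus $x$ is isolated in $\K$, and it is a strict local minimizer.

For $s=ts_0$, the constraints of \ref{CDP} read
\[
\varsigma g(w,ts_0)+\tfrac12\tau_1t^2-w_1^d=0,\qquad w_i^d=w_{i-1}+\tfrac12\tau_it^2\quad(2\le i\le N).
\]
The last $N-1$ equations define nonnegative $w_2,\dots,w_N$ as continuous functions of $w_1\ge0$ and $t$, vanishing at $(0,0)$. Substitute them into the first equation. For small $t>0$, its left side is positive at $w_1=0$ and negative at a fixed small $w_1>0$. So it has a root in between, and this root satisfies $at^m\le w_1^d=O(t^2)$.

The resulting feasible points tend to $x$ as $t\downarrow0$, and $w_N\ge(at^m)^{1/d^N}$. Their objective values are at most $-(at^m)^{1/d^N}+\beta t^2/2$. This is negative for small $t$ because $m/d^N<2$, whereas the objective value at $x$ is $0$.
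\end{proof}

\subsection{Proofs for Section 3.4}\label{S:pN}

\paragraph{Proof for Proposition \ref{P:licq}}
The argument extends the descent argument that \cite{XLT} uses for $N_E=0$.

\begin{proof}
Let $\tilde u$ denote the equality constraint mapping of \ref{CDP}. For $y\notin\M$ near $x$, put $\delta_0:=\A(y)-y=O(r)$. Taylor's formula and Lemma \ref{Le:est} give
\[
J_c(y)^\top\delta_0=-c(y)+O(r^2),\qquad J_\A(y)^\top\delta_0=\A^2(y)-\A(y)+O(r^2)=O(r^2).
\]
Hence $J_{\tilde u}(y)^\top\delta_0=O(r^2)$. The matrix $J_{\tilde u}(x)=J_\A(x)J_u(x)$ has full column rank by \eqref{proj}. So there is $\delta=\delta_0+O(r^2)$ with $J_{\tilde u}(y)^\top\delta=0$. It satisfies $J_\A(y)^\top\delta=O(r^2)$ and $\inner{J_c(y)c(y),\delta}\le-r^2/2$.

If $y$ were a KKT point of \ref{CDP}, pairing its KKT equation with $\delta$ would give
\[
0\le\Big(C'L-\frac\beta2\Big)r^2+\sum_i\mu_i\Big(C'-\frac{\gamma_i}2\Big)r^2,
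\]
with $C'$ independent of $f,\beta,\gamma$. This is impossible for $C=2C'$. At points of $\M$, the two problems have the same KKT points by \cite[Theorem 3.7(2)]{XLT}.
\end{proof}

\paragraph{Proof for Proposition \ref{P:fail}}
\begin{proof}
Write $\A^j=(a,b,s_j,t_j)$, so that $s_j=s^{3^j}$. At $t=0$ we have $\partial_tt_1=0$, and hence $\partial_tt_k=0$. So the $t$-derivatives of the objective and of the constraint vanish at $t=0$, and it suffices to find KKT points in the variables $(a,b,s)$ with $t=0$.

For $s\ne0$, the ratios $\varrho_j:=t_j/s_j$ satisfy $\varrho_0=0$ and $\varrho_{j+1}=1+s_j+\varrho_j^2(\varrho_j-1)$. By induction, $\varrho_k=1+\psi(s)$ for a polynomial $\psi(s)=s+O(s^2)$. The objective and the constraint become
\[
-a^2-b^2+\tfrac\beta2s^2\qquad\text{and}\qquad s^{3^k}(\psi(s)-a^2)-b^4+\tfrac\tau2s^2=0 .
\]
Let $s>0$ be small.
\begin{itemize}
\item If $\tau=0$, then $(\sqrt{\psi(s)},0,s,0)$ is a KKT point for $\beta=\psi'(s)/s$, with multiplier $-s^{-3^k}$.
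\item If $\tau>0$, put $\phi(s):=s^{3^k}\psi(s)+\tau s^2/2$. Then $(0,\phi(s)^{1/4},s,0)$ is a KKT point for $\beta=\phi'(s)/(2s\sqrt{\phi(s)})$, with multiplier $-1/(2\sqrt{\phi(s)})$.
\end{itemize}
In both cases $\beta$ is continuous in $s$, and $s\beta$ has a positive limit as $s\downarrow0$. So every large $\beta$ occurs, with $s\to0$ as $\beta\to\infty$.
\end{proof}

\paragraph{Proof for Proposition \ref{P:smooth}}
\begin{proof}
Choose $y_j'\to x$ in the closed unit ball $\mathcal B$ around $x$ with $z_j:=\Phi(y_j')\notin\M$. Then $z_j\to x$. The set $\X:=\{x\}\cup\{z_j:j\ge1\}$ is closed, so it is the zero set of a $C^\infty$ function $u$, and $\K=\{x\}$.

Let $y_j$ minimize $\norm c$ on $\Phi^{-1}(z_j)\cap\mathcal B$. Then $y_j\notin\M$, because $\Phi$ fixes $\M$. Since $\norm{c(y_j)}\le\norm{c(y_j')}\to0$, every cluster point $\bar y$ of $(y_j)$ lies in $\M$, so $\bar y=\Phi(\bar y)=x$. Thus $y_j\to x$, and $y_j$ is interior to $\mathcal B$ for large $j$.

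Since $z_j$ is isolated in $\X$, the feasible points of \ref{CDP} near $y_j$ lie in $\Phi^{-1}(z_j)$, where $f\circ\Phi$ is constant. Hence $y_j$ is a local minimizer for all large $j$.
\end{proof}

\end{document}
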